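# Does Prediction Need a Score? A Near-Quadratic Horizon for Knockout Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Does predicting large-budget selection from small evaluations require a scalar score? For Best-of-$K$, observing $B$ candidates on each of $M$ prompts supports prediction up to budgets of order $BS$, where $S=\min\{B,\log M\}$. The known proof works with score percentiles. We prove the same law, up to a polylogarithmic factor in $S$, for knockout tournaments under every judge. We assume conditionally iid candidates, matches of a fixed size and conditionally independent verdicts. The judge may be noisy, intransitive and different at every prompt. One estimator serves all judges and reads only correctness labels and verdicts. The main step is an approximation theorem. The champion's law, a polynomial of degree $K$ in the candidate distribution, is uniformly approximated to any fixed accuracy in degree $\sqrt K\,\mathrm{polylog}\,K$, whatever the number of candidate types. If matches may merge their inputs instead of selecting one, no worst-case extrapolation is possible.

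## 1 Introduction

An evaluator can afford $B$ candidates per prompt and wants to know how a selection procedure will perform with $K>B$. Anonymous (2026) answers this question when the procedure returns the candidate with the largest score. With unlimited prompts, prediction reaches budgets of order $B^2$. With $M$ prompts, it reaches order $B\min\{B,\log M\}$. Both results start from an integral that expresses success through correctness at each score percentile.

Many selectors have no score. A language model is shown two or more answers and picks one, and the winners advance through a bracket (Chen et al., 2024; Liu et al., 2025). Its preferences can be random and can contain cycles. A candidate's chance of advancing then depends on which other candidates have survived. The survivors' distribution follows a nonlinear recursion on a simplex with one coordinate for every possible answer. Already for three answers that beat one another cyclically, neither this distribution nor its time averages need converge (Zakharevich, 1978).

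We show that this generality costs only a polylogarithmic factor. For iid candidates, independent verdicts and a fixed match size, extrapolation by a factor $T$ to fixed accuracy is possible once $B$ and $\log M$ are both at least $T\,\mathrm{polylog}\,T$. Order $T$ is necessary even for a perfect judge. The guarantee assumes nothing about the judge's accuracy, the number of distinct answers or the similarity of prompts.

The proof has to bound the polynomial degree needed to approximate a long nonlinear recursion. A round with matches of size $r$ multiplies the exact degree by $r$. It multiplies infinitesimal Hellinger distances by at most $\sqrt r$, but in high dimension a derivative bound does not control approximation degree. Two properties of selection close this gap. First, the next distribution is a reweighting of the present one, and a small sample estimates the weights. Second, candidates that almost never win must be rare, because a match among them still has a winner. We use these properties to keep a simple approximation beside the true trajectory and linearize around it in every round.

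## 2 Related Work

**Limits of shallow evaluation.** Anonymous (2026) is the closest work. It determines the exact Best-of-$K$ ambiguity of score-ordered labels and the finite-sample horizon above. Singh & Singh (2026) study identification of pass@$K$, and Zhang et al. (2026) determine its minimax horizon. Liu (2026) bounds binary majority-vote accuracy from two calls. These analyses reduce to one real variable, where the square-root degree of a monomial is classical (Newman & Rivlin, 1976). Best-of-$K$ and pass@$K$ are knockout tournaments under particular judges, so our lower bounds are inherited from these works. The upper bound is the new result.

**Knockout selection.** Chen et al. (2024) prove that failure probability vanishes with compute when correct answers can be generated and the judge favors them over incorrect ones. We predict success whether or not it improves. We know of no earlier guarantee beyond $K\le B$ that holds for arbitrary judges.

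**Polynomials from quantum query methods.** Quantum query algorithms yield low-degree polynomials (Beals et al., 2001), and a maximum in a total order can be found with $O(\sqrt K)$ queries (Dürr & Høyer, 1996). Our bookkeeping device is the relative $\gamma_2$ norm for state conversion (Lee et al., 2011; Belovs, 2015). We turn it into a sampler by the catalyst construction of Belovs & Yolcu (2023). Appendices A.1–A.2 prove the versions needed here. Our contribution is the bound on this norm along a tournament, given estimated win probabilities, and the procedure that learns them. The resulting estimator is classical.

**Removing candidate identities.** Anonymous (2026) uses Ramsey theory to replace numerical scores by ranks. We use the extension theorem of Herwig (1995) for the analogous task of replacing candidates by verdicts.

## 3 The reach of shallow verdict records

### 3.1 Deployment target and verdict records

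Fix a match size $r\ge2$. A prompt specifies a candidate space $\mathcal Z$, a law $\mu$, a correctness label $g:\mathcal Z\to\{0,1\}$ and a *judge* $W$, all measurable. The number $W(z_1;z_2,\dots,z_r)\in[0,1]$ is the probability that $z_1$ wins a match against the other entries. It is symmetric in its last $r-1$ arguments and satisfies

$$\sum_{i=1}^r W\big(z_i;(z_j)_{j\ne i}\big)=1. \tag{1}$$

A judge with position bias has this form when its inputs are presented in random order. Given the candidates, verdicts on different groups are independent.

Deployment draws $K=r^t$ iid candidates and plays a $t$-round bracket. The law $\pi_s$ of a survivor of $s$ rounds obeys

$$\pi_0=\mu,\qquad w_s(z)=\int W(z;\cdot)\,d\pi_s^{\otimes(r-1)},\qquad d\pi_{s+1}=r\,w_s\,d\pi_s. \tag{2}$$

A *population* is any distribution over prompts, and its target is $\theta_K=\mathbb E\,\pi_t(g)$. If the judge picks the largest score, this is Best-of-$K$ success.

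A *depth-$B$ record* contains the labels of $B$ iid candidates from one prompt and one verdict on each of their $r$-subsets. It contains neither the candidates nor any win probabilities. Let $R(B,M,K)$ be the minimax expected absolute error for $\theta_K$ from $M$ independent records, over all populations. Let $\Omega_{B,K}$ be the supremum of the target gap between populations with the same depth-$B$ record law.

### 3.2 Identification and finite replication

Put $S=\min\{B,\log M\}$ and $Q=BS$.

**Theorem 3.1 (Prediction under every judge).** *For each $r\ge2$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/2$, and let $K>B$ be a power of $r$. If $S\ge3$, then*

$$K\le Q\left(\frac{\epsilon}{\log S}\right)^{C}\quad\Longrightarrow\quad R(B,M,K)\le\epsilon. \tag{3}$$

*If $B\ge3$, then*

$$K\le B^2\left(\frac{\epsilon}{\log B}\right)^{C}\quad\Longrightarrow\quad \Omega_{B,K}\le\epsilon. \tag{4}$$

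Both ranges are optimal up to the logarithmic factor. For (4), score-based judges already give $\Omega_{B,K}\ge1-2e^{-K/(B+1)^2}$ (Anonymous, 2026, Theorem 3.1 and Appendix A.2). For (3), define the horizon $\mathcal C_\epsilon$ as the largest power of $r$ up to which every power of $r$ has risk at most $\epsilon$.

**Corollary 3.2 (The knockout horizon).** *Fix $r\ge2$ and $0<\epsilon<1/2$. There are $c_1,c_2>0$ such that, for all sufficiently large $S$,*

$$c_1\,\frac{Q}{(\log S)^C}\le\mathcal C_\epsilon\le c_2\,Q. \tag{5}$$

**Why the loss depends only on $S$.** The evaluator can play the early rounds inside each record. This divides the observed depth and the deployment budget by the same factor, and replaces $\mu$ by a later $\pi_s$. Our approximation is uniform in the candidate law, so it applies to the smaller problem. We play until about $S/4$ candidates remain and then extrapolate (Appendix B.2).

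## 4 What selection structure provides

### 4.1 Square-root degree in every dimension

Let $\mathcal Z$ be finite. A *polynomial sampler of degree $D$* assigns to every law $\mu$ on $\mathcal Z$ a probability vector on a fixed finite set, with coordinates that are polynomials of degree at most $D$ in $\mu$. Write $\pi_s^\mu$ and $w_s^\mu$ for the quantities in (2).

**Theorem 4.1 (Dimension-free approximation).** *For each $r\ge2$ there is $C_0$ such that the following holds for every finite $\mathcal Z$, every judge, every $K=r^t$ with $t\ge1$ and every $0<\epsilon\le1/2$. Some polynomial sampler $p$ of degree at most $\sqrt K\,(t/\epsilon)^{C_0}$ satisfies*

$$\sup_\mu\ \mathrm{TV}\big(p(\mu),\pi_t^\mu\big)\le\epsilon. \tag{6}$$

**Two coupled recursions.** We represent $\pi_s$ by the squared coordinates of a unit vector $\psi_s$. A seminorm $N(\psi_s)$ bounds the degree needed to sample it approximately. Suppose the win probabilities $w_s$ are known to accuracy $1/\mathrm{poly}(t)$. Substituting these estimates, except where they are very small, gives a nearby vector $u_s$. We prove

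$$N(\psi_{s+1})\le\Big(\sqrt r+\frac Ct\Big)N(\psi_s)+C\,N(u_s),\qquad N(u_{s+1})\le\sqrt r\,N(u_s)+\frac{C}{t^2}N(\psi_s). \tag{7}$$

The first inequality comes from linearization. The small coefficient in the second reflects the rarity of candidates that seldom win. Together they give $N(\psi_t)=O(t\sqrt K)$.

The estimates of $w_s$ are learned round by round from the samplers already built. Each estimate is drawn once and reused, so the degrees spent on learning add across rounds. Appendix A gives the proof.

### 4.2 The judge need not be known

The sampler in Theorem 4.1 depends on $W$ and on the candidates' identities. Neither is needed for prediction.

**Theorem 4.2 (One statistic for all judges).** *Let $r,t,K,\epsilon$ be as in Theorem 4.1, and let $D\ge\lfloor\sqrt K(t/\epsilon)^{C_0}\rfloor$ be an integer. There is a function $H$ of a depth-$D$ record, depending only on $r,t,\epsilon,D$, such that $|H|\le(2e)^D$ and*

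$$|\mathbb E H-\pi_t(g)|\le\epsilon \tag{8}$$

*at every prompt, including prompts with infinite candidate spaces.*

**Symmetry removes identities.** We embed all verdict tables of a given size in one finite structure. Herwig's theorem lets us choose it so that any two groups with the same record are related by an automorphism. Averaging over automorphisms then leaves a function of the record alone (Appendix B.1).

### 4.3 Merging removes the guarantee

Suppose a match may construct a new candidate from its $r$ inputs.

**Proposition 4.3 (No extrapolation under merging).** *For every $1\le B<K=r^t$ and $\gamma>0$, there are a finite candidate space, a label function, a merge rule and two populations with the following properties. The $B$ sampled candidates have the same joint law in both populations. Bracket success at budget $K$ is zero in one and at least $1-\gamma$ in the other.*

The proof is a secret-sharing example (Appendix B.3). Thus the tree shape of the computation does not suffice for Theorem 3.1.

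## 5 Discussion and Limitations

Up to logarithms, the worst-case horizon of Best-of-$K$ is shared by knockout tournaments with any fixed match size and any judge. Cyclic preferences can change the success curve completely, yet they barely reduce how far it can be predicted.

The estimator is obtained through compactness arguments, and we give no efficient way to compute it. The logarithmic exponent is large, and we do not know whether any logarithmic loss is necessary. The estimator uses verdicts on all groups among the surviving candidates, which is more than the log of a single bracket contains. The results concern complete brackets with iid entrants. They do not cover round-robin play, voting or adaptive generation.

## A Polynomial approximation of the champion's law

This appendix proves Theorem 4.1. Throughout, $\mathcal Z$ is finite, and $C$ denotes constants depending only on $r$. Vector norms are Euclidean and matrix norms are operator norms.

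### A.1 A seminorm with a product rule

Fix a finite set $\mathcal M$ of laws on $\mathcal Z$. Let $\mathcal X$ contain all vectors $x\in\mathbb R^{\mathcal Z}$ with $x(z)=\pm\sqrt{\mu(z)}$ for some $\mu\in\mathcal M$, with every choice of signs. For a unit vector $x$, let $\Pi_x$ be the orthogonal projection onto the line through $(1,x)$.

For a matrix family $X=(X_x)_{x\in\mathcal X}$, put $\|X\|=\max_x\|X_x\|$. For a complex matrix-valued kernel $\Gamma$ with $\Gamma(x,x)=0$, define

$$\|\Gamma\|_*=\inf\big\{\|U\|\|V\|:\ \Gamma(x,y)=U_x\big(I\otimes(\Pi_x-\Pi_y)\big)V_y\ \text{ for all }x,y\in\mathcal X\big\}.$$

The identity factor may have any finite size. Set $N(X)=\|(X_x-X_y)_{x,y}\|_*$.

Concatenating two factorizations, each scaled so that $\|U\|=\|V\|$, proves the triangle inequality. A kernel with one nonzero entry at one pair $x\ne y$ has a factorization, because $\Pi_x\neq\Pi_y$. Hence $\|\cdot\|_*$ is a finite seminorm on a finite-dimensional space, and the triangle inequality also holds for integrals. The definition gives

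$$\big\|\big(X_x\Gamma(x,y)Y_y\big)_{x,y}\big\|_*\le\|X\|\,\|\Gamma\|_*\,\|Y\|. \tag{9}$$

**Lemma A.1 (Calculus).**

*(a) Constant families have seminorm zero, and $N(x)\le2$. Also $N(X^*)=N(X)$ and $N(I\otimes X)\le N(X)$.*

*(b) Both $N(XY)$ and $N(X\otimes Y)$ are at most $\|X\|N(Y)+N(X)\|Y\|$.*

*(c) Let $G$ be a Hermitian family that is block diagonal for a fixed decomposition. Let $\lambda$ be a constant matrix equal to a positive scalar on each block. For $k\in C_c^\infty(\mathbb R)$,*
$$N\big(\lambda\,k(G/\lambda)\big)\le C_k\,N(G),$$
*where $C_k$ depends only on $k$.*

*Proof.* The vector $x$ is twice a block of $\Pi_x$. For adjoints, take the adjoint of a factorization and exchange $x$ and $y$. For $I\otimes X$, tensor each factor with $I$. This proves (a).

Part (b) follows from (9) and $X_xY_x-X_yY_y=X_x(Y_x-Y_y)+(X_x-X_y)Y_y$, together with $X\otimes Y=(X\otimes I)(I\otimes Y)$.

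For (c), Duhamel's formula on each block gives

$$\lambda\big(e^{i\xi G_x/\lambda}-e^{i\xi G_y/\lambda}\big)=i\xi\int_0^1e^{i\tau\xi G_x/\lambda}(G_x-G_y)e^{i(1-\tau)\xi G_y/\lambda}\,d\tau.$$

By (9), this kernel has seminorm at most $|\xi|N(G)$. Write $k(v)=\int\widehat k(\xi)e^{i\xi v}d\xi$ and take $C_k=\int|\xi\widehat k(\xi)|\,d\xi$. □

### A.2 From the seminorm to a sampler

The next lemma uses the catalyst construction of Belovs & Yolcu (2023).

**Lemma A.2 (Sampling).** *Let $\psi_x\in\mathbb R^{\mathcal H}$ be unit vectors on a finite set $\mathcal H$, whose squared coordinates depend only on $\mu=x^2$. Suppose $N(\psi)<\Lambda$. For every integer $q\ge1$, some polynomial sampler of degree $2q$ is within $\sqrt{2\Lambda/q}$ of $\psi_x^2$ in total variation at every $\mu\in\mathcal M$.*

*Proof.* **A Gram identity.** Factor $\psi_x-\psi_y=U_x(P_x-P_y)b_y$, where $P_x=I\otimes\Pi_x$ and $\|U\|,\|b\|\le\sqrt\Lambda$. Put $a_x=U_x^*\psi_x$. Regard complex spaces as real ones by taking the real part of the inner product. Since $P_x-P_y=P_xP_y^\perp-P_x^\perp P_y$,

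$$1-\langle\psi_x,\psi_y\rangle=\langle P_xa_x,P_y^\perp b_y\rangle-\langle P_x^\perp a_x,P_yb_y\rangle. \tag{10}$$

Define
$$\alpha_x=P_xa_x\oplus P_xb_x,\qquad \beta_x=P_x^\perp b_x\oplus(-P_x^\perp a_x),\qquad c_x=(\alpha_x+\beta_x)/2.$$
Then $\|c_x\|^2\le\Lambda/2$. The reflection $O_x=2(P_x\oplus P_x)-I$ sends $c_x$ to $(\alpha_x-\beta_x)/2$. Adding (10) to its version with $x,y$ exchanged gives

$$\langle c_x,c_y\rangle-\langle O_xc_x,O_yc_y\rangle=\tfrac12\big(\langle\alpha_x,\beta_y\rangle+\langle\beta_x,\alpha_y\rangle\big)=1-\langle\psi_x,\psi_y\rangle.$$

Fix a unit vector $e_0\in\mathbb R^{\mathcal H}$. The families $e_0\oplus O_xc_x$ and $\psi_x\oplus c_x$ have the same Gram matrix. One orthogonal map $\mathcal U$ therefore sends the first to the second for all $x\in\mathcal X$.

**Reusing the auxiliary vector.** Take the direct sum of $q$ copies of $\mathbb R^{\mathcal H}$ and the auxiliary space containing the $c_x$. Step $i$ applies $O_x$ to the auxiliary space, then applies $\mathcal U$ to the sum of that space and copy $i$. The composition $\mathcal O_x$ of the $q$ steps is orthogonal for every unit vector $x$. Its entries are polynomials of degree at most $2q$ in $x$. For $x\in\mathcal X$,

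$$\mathcal O_x(e_0,\dots,e_0;c_x)=(\psi_x,\dots,\psi_x;c_x).$$

Hence the unit vector $q^{-1/2}\mathcal O_x(e_0,\dots,e_0;0)$ is within $2\|c_x\|/\sqrt q\le\sqrt{2\Lambda/q}$ of $q^{-1/2}(\psi_x,\dots,\psi_x;0)$.

Square its coordinates, sum over the copies, and assign the auxiliary mass to a fixed element of $\mathcal H$. This is a probability vector for every unit $x$, of degree at most $4q$ in $x$. It has the claimed accuracy, since $\mathrm{TV}(v^2,v'^2)\le\|v-v'\|$ for unit vectors.

Finally, average over the signs of $x$. Only monomials that are even in every coordinate remain, so the result has degree at most $2q$ in $\mu=x^2$. □

### A.3 Histories and estimated win probabilities

Set

$$\zeta=\frac{t^{-4(r-1)}}{2r},\qquad \eta=\frac\zeta t,\qquad \delta=\min\Big\{\epsilon,\frac{\zeta^2}{2t^2}\Big\}. \tag{11}$$

*Advice* of length $\ell\le t$ is a list of functions $\widehat w_0,\dots,\widehat w_{\ell-1}:\mathcal Z\to[0,1]$. It is *valid* for $\mu$ if

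$$|\widehat w_s(z)-w_s^\mu(z)|\le\delta\qquad\text{for all }s<\ell\text{ and }z\in\operatorname{supp}\mu.$$

Fix advice, and let $\mathcal M$ be any finite set of laws for which it is valid. Call $z$ *weak* in round $s$ if $\widehat w_s(z)\le\zeta$, and *strong* otherwise.

Define finite sets of *histories*, each with a root in $\mathcal Z$. Let $\mathcal H_0=\mathcal Z$, with each element its own root. Let $\mathcal H_{s+1}$ be the disjoint union of two sets:

- the histories $h\in\mathcal H_s$ whose root is strong in round $s$;
- the tuples $(h_1,\dots,h_r)\in\mathcal H_s^r$ for which the root of $h_1$ is weak in round $s$.

The root is inherited from $h$ or $h_1$. Thus a history retains the opponents only when the winner was weak. These sets depend on the advice and not on $\mu$. Functions of candidates are applied to histories through their roots.

In round $s$, let $\mathbf W$ be the diagonal matrix of values of $W$ on $\mathcal H_s^r$. Let $E_+$ restrict a vector on $\mathcal H_s$ to strong histories. Let $E_-$ restrict a vector on $\mathcal H_s^r$ to tuples with weak first entry. For $x\in\mathcal X$, start from $\psi_0=u_0=x$ and set

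$$\begin{aligned}
\psi_{s+1}&=\sqrt r\,\Big(E_+\sqrt{w_s}\,\psi_s\ \oplus\ E_-\sqrt{\mathbf W}\,\psi_s^{\otimes r}\Big),\\
u_{s+1}&=\sqrt r\,\Big(E_+\sqrt{\widehat w_s}\,u_s\ \oplus\ E_-\sqrt{\mathbf W}\,\big(u_s\otimes\psi_s^{\otimes(r-1)}\big)\Big).
\end{aligned} \tag{12}$$

**Lemma A.3 (Basic properties).** *For every $x\in\mathcal X$:*

*(a) For $s\le\ell$, the root marginal of $\psi_s^2$ is $\pi_s$. In particular, $\|\psi_s\|=1$.*

*(b) For $s\le\ell$, $|u_s(h)-\psi_s(h)|\le\eta|\psi_s(h)|$ for every $h$.*

*(c) For $s<\ell$, the candidates that are weak in round $s$ have $\pi_s$-mass at most $t^{-4}$.*

*Proof.* Part (a) follows inductively from (2). For a weak root, summing over its opponents supplies the factor $w_s$.

For (b), both coordinates vanish if the root $z$ is outside $\operatorname{supp}\mu$. Otherwise $u_s(h)$ equals $\psi_s(h)$ times the product of $\sqrt{\widehat w_j(z)/w_j(z)}$ over the rounds $j<s$ in which $z$ is strong. In those rounds both probabilities exceed $\zeta/2$, so each factor has absolute logarithm at most $\delta/\zeta$. These logarithms sum to at most $\eta/2$, and $e^{\eta/2}-1\le\eta$.

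For (c), let $m$ be the weak mass. By (1), the integral of $W$ under $\pi_s^{\otimes r}$ over tuples with all entries weak is $m^r/r$. This integral is at most $\sum_{z\text{ weak}}\pi_s(z)w_s(z)\le2\zeta m$. Therefore $m^{r-1}\le2r\zeta=t^{-4(r-1)}$. □

### A.4 Growth by a square root per round

**Lemma A.4 (Growth).** *For $s\le\ell$, $N(\psi_s)\le Ct\,r^{s/2}$.*

*Proof.* We prove the two inequalities (7). Fix $s<\ell$ and abbreviate $\psi=\psi_s$, $u=u_s$. For $v\in\mathbb R^{\mathcal H_s}$, define linear maps

$$J_v\varphi=\varphi\otimes v^{\otimes(r-1)},\qquad T_v\varphi=\sum_{i=1}^r v^{\otimes(i-1)}\otimes\varphi\otimes v^{\otimes(r-i)}.$$

For families with $\|v\|\le2$, both maps have norm at most $C$ and seminorm at most $CN(v)$.

**1. The approximate trajectory.** Write $u_{s+1}=Lu$, where

$$L=\sqrt r\,\big(E_+\sqrt{\widehat w_s}\ \oplus\ E_-\sqrt{\mathbf W}J_\psi\big).$$

The two summands read disjoint coordinates of their input, so $\|L\|\le\sqrt r$. Decompose

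$$L_xu_x-L_yu_y=L_x(u_x-u_y)+(L_x-L_y)u_y.$$

The first summand of $L$ is constant. Hence $L_x-L_y$ reads only weak coordinates, and we may replace $u_y$ by its weak part in the last term. That part has norm at most $2t^{-2}$ by Lemma A.3. Since $N(L)\le CN(\psi)$, equation (9) gives

$$N(u_{s+1})\le\sqrt r\,N(u)+Ct^{-2}N(\psi). \tag{13}$$

**2. A smooth formula for the exact trajectory.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[1/2,2]$ and is supported in $[1/4,4]$. Put $\kappa(y)=\sqrt y\,\chi(y)$, extended by zero. Let $\lambda$ be diagonal, with entry $\sqrt{\widehat w_s(h)}$ at strong histories and $1$ at weak ones. Define the diagonal matrices

$$w[v]=J_v^\top\mathbf WJ_v,\qquad A[v]=\lambda\,\kappa\big(w[v]/\lambda^2\big),\qquad A'[v]=\lambda^{-1}\kappa'\big(w[v]/\lambda^2\big),$$

and the smooth map

$$F(v)=\sqrt r\,\big(E_+A[v]v\ \oplus\ E_-\sqrt{\mathbf W}v^{\otimes r}\big).$$

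Its derivative is

$$F'(v)=\sqrt r\,\Big(E_+\big\{A[v]+2A'[v]J_v^\top\mathbf W(T_v-J_v)\big\}\ \oplus\ E_-\sqrt{\mathbf W}\,T_v\Big). \tag{14}$$

We have $w[\psi]=w_s$. At a strong history with $\psi(h)\ne0$, validity gives $w_s/\widehat w_s\in(1/2,2)$. At such a history $A[\psi]=\sqrt{w_s}$ and $A'[\psi]=1/(2\sqrt{w_s})$. Consequently $F(\psi)=\psi_{s+1}$.

For real $v,\tilde v$ of norm at most two, we claim

$$N(F(v))\le CN(v),\qquad N(F'(v))\le\frac C\zeta N(v),\qquad \|F'(v)-F'(\tilde v)\|\le\frac C\zeta\|v-\tilde v\|. \tag{15}$$

To see this, put $a=\sqrt{\mathbf W}J_v$ and $G=\begin{pmatrix}0&a^\top\\ a&0\end{pmatrix}$. Then $N(G)\le CN(v)$. The matrix $G$ is block diagonal, with one block for each $h$ containing the coordinates $h$ and $(h,\cdot)$. Extend $\lambda$ as a scalar on each block.

The upper-left corner of $G^2$ is $w[v]$. Lemma A.1(c), with $k(y)=\kappa(y^2)$ and $k(y)=\kappa'(y^2)$, therefore gives

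$$N(A[v])\le CN(v),\qquad N(\lambda^2A'[v])\le CN(v).$$

Both matrices have norm at most $C$. Their entries are $C$-Lipschitz functions of $\sqrt{w[v](h)}$, which is itself $C$-Lipschitz in $v$. Since $\lambda^{-2}\le\zeta^{-1}$, the product rule and (14) prove (15).

**3. The derivative on tangent directions.** Fix a real vector $\varphi$ and put $b=\sqrt{r\mathbf W}\,T_\psi\varphi$. The tensor $T_\psi\varphi$ is symmetric, so (1) gives

$$\|b\|^2=\|T_\psi\varphi\|^2=r\|\varphi\|^2+r(r-1)\langle\varphi,\psi\rangle^2.$$

Compare $F'(\psi)\varphi$ with $b$, one history $h$ at a time.

- If $h$ is weak, the corresponding coordinates are exactly $b(h,\cdot)$.
- If $h$ is strong and $\psi(h)\ne0$, then (14) gives the coordinate $w_s(h)^{-1/2}(J_\psi^\top\sqrt{\mathbf W}\,b)(h)$. By Cauchy–Schwarz, its absolute value is at most $\|b(h,\cdot)\|$.
- If $h$ is strong and $\psi(h)=0$, then $(T_\psi-J_\psi)\varphi$ vanishes on $(h,\cdot)$. The coordinate is $\sqrt r\,A[\psi](h)\varphi(h)$. Since $0\le A[\psi]\le\sqrt{w_s}$, its absolute value is at most $\sqrt{rw_s(h)}\,|\varphi(h)|=\|b(h,\cdot)\|$.

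Thus $\|F'(\psi)\varphi\|\le\|b\|$, and

$$\|F'(\psi)\|\le r,\qquad \big\|F'(\psi)(I-\psi\psi^\top)\big\|\le\sqrt r. \tag{16}$$

**4. Linearization.** Now take $\varphi=\psi-u$ and $\Sigma=N(\psi)+N(u)$. Then $\|\varphi\|\le\eta$ and $N(\varphi)\le\Sigma$. Put $\bar F=\int_0^1F'(u+\tau\varphi)\,d\tau$. By (15) and $\eta/\zeta=1/t$,

$$\|\bar F-F'(\psi)\|\le C/t,\qquad \eta\,N(\bar F)\le C\Sigma/t. \tag{17}$$

With $\sigma=\langle\psi,\varphi\rangle$, we have the exact identity

$$\psi_{s+1}=F(u)+\bar F(I-\psi\psi^\top)\varphi+\sigma\bar F\psi. \tag{18}$$

The first term has seminorm at most $CN(u)$ by (15).

For the second, apply the product rule to the matrix $\bar F(I-\psi\psi^\top)$ and the vector $\varphi$. By (16) and (17), its seminorm is at most

$$\Big(\sqrt r+\frac Ct\Big)\Sigma+\eta\big(N(\bar F)+CN(\psi)\big)\le\Big(\sqrt r+\frac Ct\Big)\Sigma,$$

after enlarging $C$.

For the third, $\|\psi\|=1$ implies $\sigma=(1+\varphi^\top\varphi-u^\top u)/2$. Hence $N(\sigma)\le\eta\Sigma+2N(u)$, while $|\sigma|\le\eta$. The product rule bounds this term by $C\Sigma/t+CN(u)$. Adding the three bounds gives

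$$N(\psi_{s+1})\le\Big(\sqrt r+\frac Ct\Big)N(\psi)+CN(u). \tag{19}$$

**5. Iteration.** Let $Y_s=N(\psi_s)+tN(u_s)$. Equations (13) and (19) give $Y_{s+1}\le(\sqrt r+C/t)Y_s$. Since $Y_0\le2(1+t)$ and $s\le t$, we obtain $Y_s\le Ct\,r^{s/2}$. □

### A.5 Proof of Theorem 4.1

**A sampler for each advice list.** Put $\gamma=\delta/(12r)$. Choose $\Lambda=Ct\sqrt K$, with $C\ge1$ large enough that $\Lambda$ strictly exceeds the bound in Lemma A.4. Put $D_0=2\lceil2\Lambda/\gamma^2\rceil$.

Fix advice of length $\ell$ and a finite set of laws for which it is valid. Apply Lemma A.2 to $\psi_\ell$ and output the root. This gives a sampler of degree $D_0$ that is within $\gamma$ of $\pi_\ell^\mu$ on that finite set.

Samplers of degree $D_0$ with outputs in $\mathcal Z$ form a closed, bounded subset of a finite-dimensional function space. Each accuracy constraint is closed. By compactness, one sampler is within $\gamma$ of $\pi_\ell^\mu$ for *all* laws for which the advice is valid. Fix such a sampler for each advice list.

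**Small exceptional sets.** Put $\beta=\gamma/D_0^2$. Since $D_0^2\ge K$, we have $K\beta\le\gamma$. Suppose that

$$\mathcal E=\{z:\ |\widehat w_s(z)-w_s^\mu(z)|>\delta/2\text{ for some }s<\ell\}$$

has $\mu(\mathcal E)\le\beta$. Let $\mu'$ be $\mu$ conditioned on the complement of $\mathcal E$. Coupling the entrants gives $\mathrm{TV}(\pi_s^\mu,\pi_s^{\mu'})\le r^s\beta$. For $s<\ell$, it follows that $|w_s^\mu-w_s^{\mu'}|\le K\beta\le\delta/2$. The advice is therefore valid for $\mu'$.

Along the segment from $\mu'$ to $\mu(\cdot\mid\mathcal E)$, the probability of any output event is a polynomial on $[0,1]$ of degree at most $D_0$, with values in $[0,1]$. Markov's polynomial inequality bounds its derivative by $D_0^2$. The output laws at $\mu$ and $\mu'$ thus differ by at most $D_0^2\beta=\gamma$. (If $\mu(\mathcal E)=0$, they coincide.) In total, the sampler at $\mu$ is within $3\gamma=\delta/(4r)$ of $\pi_\ell^\mu$.

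**Learning the advice.** Start with empty advice. For $s=0,\dots,t-1$, use the sampler for the current advice to draw $n$ independent $(r-1)$-tuples of independent outputs. Let $\widehat w_s(z)$ be the average of $W(z;\cdot)$ over these tuples, and append it to the advice. At the end, draw once from the sampler for the full advice. Take

$$n=\Big\lceil8\delta^{-2}\log\frac{4t^2}{\beta\epsilon}\Big\rceil.$$

Call round $s$ successful if $\{z:|\widehat w_s(z)-w_s^\mu(z)|>\delta/2\}$ has $\mu$-mass at most $\beta/t$. Condition on any past in which all earlier rounds succeeded. The mean of $\widehat w_s(z)$ is then within $\delta/4$ of $w_s^\mu(z)$ for every $z$. Hoeffding's inequality bounds the probability of an error above $\delta/2$ by $2e^{-n\delta^2/8}$.

Integrating over $\mu$ and applying Markov's probability inequality shows that round $s$ fails with probability at most $(2t/\beta)e^{-n\delta^2/8}\le\epsilon/(2t)$. The final output is therefore within $\epsilon/2+3\gamma\le\epsilon$ of $\pi_t^\mu$, for every $\mu$.

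The procedure has finitely many transcripts. The probability of each is a product of $t(r-1)n+1$ polynomials of degree at most $D_0$. Thus the procedure is a polynomial sampler of degree at most $(t(r-1)n+1)D_0$. By (11), $\delta^{-1}\le(t/\epsilon)^C$, and $\log(1/\beta)\le C(t+\log(1/\epsilon))$. The degree is at most $\sqrt K(t/\epsilon)^{C_0}$, where $t/\epsilon\ge2$ absorbs constant factors. □

## B From polynomials to verdict records

### B.1 Proof of Theorem 4.2

We use the following theorem of Herwig (1995). *Every finite structure $\mathcal A$ in a finite relational language is an induced substructure of a finite structure $\mathcal A'$ such that every isomorphism between two induced substructures of $\mathcal A$ extends to an automorphism of $\mathcal A'$.*

**One judge containing all tables.** Fix $n\ge\max\{D,K\}$. A *table* on $n$ elements assigns a binary label to each element and a winner to each $r$-subset. Let $\mathcal A$ be the disjoint union of all such tables. It has a unary relation for the label. It also has a relation $\mathrm{Win}(z_1,\dots,z_r)$, which holds when the entries are distinct elements of one table and $z_1$ is their winner. Let $\mathcal A'$ be the extension above, and let $g$ be its unary relation.

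In an $r$-tuple from $\mathcal A'$, say that a position *claims* the match if $\mathrm{Win}$ holds with that entry first and the others in every order. If exactly one position claims the match, it wins. Otherwise each position wins with probability $1/r$. This defines a judge that is invariant under automorphisms. On distinct elements of one table, it reproduces that table's verdicts.

**A bounded invariant kernel.** Apply Theorem 4.1 to this judge, and let $P(\mu)$ be the probability that the sampler's output is correct. Then $0\le P\le1$ and $|P(\mu)-\pi_t^\mu(g)|\le\epsilon$ on the simplex. Make $P$ homogeneous of degree $D$ by multiplying its terms by powers of $\sum_z\mu(z)$. Polarization gives $P(\mu)=\int H_0\,d\mu^{\otimes D}$, where

$$H_0(z_1,\dots,z_D)=\frac1{D!}\sum_{\emptyset\ne I\subseteq[D]}(-1)^{D-|I|}P\Big(\sum_{i\in I}\mathbf 1_{z_i}\Big),\qquad |H_0|\le\frac{2^DD^D}{D!}\le(2e)^D.$$

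Average $H_0$ over the automorphisms of $\mathcal A'$. The target is invariant, so both the bound and the accuracy are preserved.

Consider two $D$-tuples of distinct elements, each lying in one table. If they have the same record, the map between them is a partial isomorphism and extends to an automorphism. On such tuples, the averaged kernel is therefore a function $H_n$ of the record. Every depth-$D$ record occurs in some table.

**Arbitrary prompts.** Let $\mu$ be uniform on one table. Among $D$ draws a repetition has probability at most $D^2/n$, and among $K$ draws at most $K^2/n$. Compare the mean of $H_n$ on $D$ random distinct elements with the success probability of a bracket on $K$ random distinct elements. They differ by at most

$$\epsilon+\frac{2(2e)^DD^2+K^2}{n}.$$

Now let the table be a random depth-$n$ record from any prompt, and take expectations. Its restriction to $D$ distinct elements is a depth-$D$ record of that prompt. A bracket on $K$ distinct elements has the deployment law, because no group is judged twice and verdicts are conditionally independent. Hence the same bound holds for $|\mathbb EH_n-\pi_t(g)|$ at every prompt.

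The functions $H_n$ are uniformly bounded on a fixed finite set. Any subsequential limit as $n\to\infty$ satisfies (8). □

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

**Parameters.** The hypothesis $B<K\le BS(\epsilon/\log S)^C$ implies $S>(\log S/\epsilon)^C$, and $\log S/\epsilon\ge2$. Put $\rho=(6\log S/\epsilon)^{C_0}$. For sufficiently large $C=C(r)$,

$$4r\rho^2K\le BS,\qquad 4\sqrt r\,\rho\le S,\qquad e^{-S/14}\le\epsilon/2. \tag{20}$$

Let $t_0\ge1$ be the largest integer with $r^{t_0/2}\rho\le S/4$. Write $K=r^t$, and put $t'=\min\{t,t_0\}$ and $D=\lfloor S/4\rfloor$. Since $t'\le3\log S$, we have $r^{t'/2}(2t'/\epsilon)^{C_0}\le S/4$. Theorem 4.2 supplies a statistic $H$ of depth-$D$ records with bias at most $\epsilon/2$ for $t'$-round success.

**Playing the early rounds.** We claim that $Dr^{t-t'}\le B$. If $t'=t$, this follows from $S\le B$. Otherwise, maximality of $t_0$ gives $r^{t_0}>S^2/(16r\rho^2)$. Then $Dr^{t-t'}\le4r\rho^2K/S\le B$ by (20).

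In each record, take $D$ disjoint blocks of $r^{t-t'}$ candidates and play a bracket in each. Given the prompt, the block champions are iid with law $\pi_{t-t'}$. Verdicts among these champions were not used in any block. Their subrecord is thus a depth-$D$ record for the candidate law $\pi_{t-t'}$, whose $t'$-round success is $\pi_t(g)$.

Apply $H$ to this subrecord and average over the $M$ prompts. The expected absolute error is at most

$$\frac\epsilon2+\frac{(2e)^D}{\sqrt M}\le\frac\epsilon2+(2e)^{S/4}e^{-S/2}\le\frac\epsilon2+e^{-S/14}\le\epsilon.$$

This proves (3). With $S=B$, the same construction gives a function of one depth-$B$ record whose mean is within $\epsilon/2$ of $\theta_K$ in every population. This proves (4). □

**The horizon.** For $K\le B$, playing one bracket per record has risk at most $1/(2\sqrt M)$. Together with (3), this proves the lower bound in (5).

For the upper bound, use the judge that chooses uniformly among the correct entries of a match, or among all entries if none is correct. Its target is pass@$K$, and its record can be simulated from the number of correct candidates.

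Zhang et al. (2026, Theorem 4) consider estimation of pass@$K$ from $M$ iid depth-$B$ counts under an arbitrary law of success probabilities. They show that the minimax expected absolute error tends to $1/2$ whenever $M,K\to\infty$, $B<K$ and $K/Q\to\infty$. Hence there is $c$, depending on $\epsilon$, such that $R(B,M,K)>\epsilon$ whenever $S$ is large and $K\ge cQ$. This gives $\mathcal C_\epsilon\le cQ$. □

### B.3 Proof of Proposition 4.3

The construction uses Shamir's (1979) secret sharing. Choose a prime $q\ge K^2/\gamma$. Candidates are subsets of $\mathbb F_q^2$, and a match returns the union of its inputs. A set is correct if it is not contained in the graph of any polynomial of degree less than $B$.

In population $c\in\{0,1\}$, a prompt is a polynomial $f(\xi)=c\xi^B+\sum_{j<B}a_j\xi^j$ with independent uniform coefficients $a_j$. Its candidates are the singletons $\{(\xi,f(\xi))\}$ with $\xi$ uniform.

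At any $B$ or fewer distinct arguments, the values of $f$ are independent and uniform in both populations. The $B$ sampled candidates therefore have the same joint law.

When $c=0$, no union is correct. When $c=1$, the final union is correct as soon as it contains $B+1$ distinct arguments. Since $K>B$, this has probability at least $1-K^2/q\ge1-\gamma$. □
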